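# Certificate-Free Recovery of Isolated Directions and its Algorithmic Applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $0\preceq L\preceq I$ be any operator on symmetric tensors of fixed order $t$ over $\mathbb R^d$ or $\mathbb C^d$. We prove that all well-conditioned approximate zeros of $v\mapsto\langle v^{\otimes t},Lv^{\otimes t}\rangle$ on the unit sphere can be listed in time $d^{O(\log d)}$, and that this running time is optimal. Nothing is assumed about the form away from these zeros, so no sum-of-squares certificate is needed. As consequences we obtain quasi-polynomial time algorithms for several tasks:

- recovering a rank-one spike from an arbitrary fourth-moment tensor of small injective norm;
- solving Best Separable State when the witness is unique;
- learning mixtures of polylogarithmically many symmetric subexponential distributions far below the spectral separation threshold.

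The proof simulates repeated weak measurements of a system of $O(\log d)$ bosons that is trapped behind an energy barrier.

## 1 Introduction

**Motivation: Moment Bounds *vs* Moment Certificates.** Consider a uniform mixture of $k$ distributions on $\mathbb R^d$ with bounded covariances. Spectral methods locate the means to within $O(\sqrt k)$ [AM05]. If the components have bounded moments of order $2s$ in every direction, exhaustive search achieves $O(k^{1/2s})$. The known efficient algorithms for this regime need the moment bounds to have a sum-of-squares (SoS) proof [HL18, KSS18]. Tensor decomposition is similar. Noise of small injective norm is harmless statistically, but algorithms ask for a certificate that the norm is small [BKS15, MSS16].

Diakonikolas, Hopkins, Pensia and Tiegel [DHPT24] showed that such certificates exist for every subgaussian distribution. They asked what happens for subexponential distributions, and for distributions with polylogarithmically many bounded moments. With only a constant number of bounded moments, certification is hard under the Small-Set Expansion Hypothesis [BBH+12, HL19].

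**This Work: Estimation Without Certification.** A certificate controls every direction, whereas an estimator only has to find the directions that carry the signal.

**Question 1.1.** *Can a planted direction be found efficiently when the moment bounds that identify it are true but have no certificate?*

We give a positive answer, in quasi-polynomial time, under a local condition.

Let $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $d\ge2$. Let $\mathcal S_t\subseteq(\mathbb F^d)^{\otimes t}$ be the space of symmetric tensors, and let $\mathrm{Sym}$ be the orthogonal projection onto it. We write $L[z]=\langle z,Lz\rangle$. A *loss of order $t$* is a self-adjoint operator $L$ on $\mathcal S_t$ with $0\preceq L\preceq I$. For orthonormal $u,y$, the unit tensor
$$w_{u,y}=\sqrt t\;\mathrm{Sym}(u^{\otimes(t-1)}\otimes y)$$
is tangent at $u^{\otimes t}$ to the set of rank-one tensors.

**Definition 1.2 (Isolated Solutions).** A unit vector $v$ is a *$(\gamma,\delta)$-isolated solution* of $L$ if $L[v^{\otimes t}]\le\delta$ and $L[w_{v,y}]\ge\gamma$ for every unit $y\perp v$.

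If $L$ is the projection onto the span of a system of homogeneous equations, this says that $v$ nearly solves the system and that the Jacobian at $v$ is well conditioned.

### 1.1 Main Result: *All* Isolated Solutions Can Be Found

We measure distance between unit vectors by $\mathrm{dist}(u,v)=\min_{|\zeta|=1}\|u-\zeta v\|$.

**Theorem 1.3 (Listing Isolated Solutions).** Let $t\ge2$, $0<\gamma\le1$ and $0<\delta\le\gamma^2/800$. Given a loss $L$ of order $t$, a randomized algorithm running in time
$$d^{\,O(t^2\gamma^{-3}\log(dt/\delta))}$$
outputs a list of unit vectors. With probability at least $0.99$, every $(\gamma,\delta)$-isolated solution of $L$ is within distance $27\sqrt{\delta/\gamma}$ of a vector in the list.

For constant $t,\gamma,\delta$ the running time is $d^{O(\log d)}$. This is optimal, because a loss can have $d^{\Omega(\log d)}$ well-separated isolated solutions (Proposition 4.1). Theorem 4.3 extends the method from isolated directions to isolated subspaces.

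**Discussion.** Definition 1.2 is the kind of condition under which local search converges from a warm start. A random starting point has correlation about $d^{-1/2}$ with $v$, and the definition says nothing about such points. The loss may have many other local minima, and SoS relaxations may have many spurious solutions. Nevertheless, quasi-polynomially many random trials suffice. The tolerated error $\delta$ does not depend on the dimension.

### 1.2 Algorithmic Implications

Formal statements are in Section 5. The table shows uniform mixtures, for which the running time is $d^{O(k+\log d)}2^{\mathrm{poly}(k)}$. The parameter $s$ is any constant.

| Task | Assumption | Earlier guarantee | This paper |
|---|---|---|---|
| Recover $v$ from $v^{\otimes4}+\mathbf N$ | $\mathbf N$ is a moment tensor, $\lVert\mathbf N\rVert_{\rm inj}\le\epsilon$ | needs a certificate for $\mathbf N$ [BKS15, MSS16] | error $O(\epsilon)$, time $d^{O(\log d)}$ |
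| Best Separable State | unique witness | time $2^{\widetilde O(\sqrt d)}$, perfect completeness [BKS17] | time $d^{O(\log d)}$, completeness $1-\Omega(1)$ |
| Means of a $k$-mixture | symmetric subexponential components | error $\sqrt k$ [AM05] | error $k^{1/2s}\log(dk)$ |
| Means of a $k$-mixture | bounded fourth moments, common unknown covariance | error $\sqrt k$ [AM05] | error $k^{1/4}$ |

We do not decide whether subexponential distributions are certifiable, and our mixture results do not allow adversarial outliers.

### 1.3 Overview of Techniques

**Guessing a Quantum Warm Start.** We work with density matrices on $\mathcal S_m$, where $m=O(\log d)$. The maximally mixed state dominates $d^{-m}$ times the pure state $v^{\otimes m}$. Hence any sequence of measurements that succeeds on $v^{\otimes m}$ also succeeds on the maximally mixed state, with probability about $d^{-m}$. Such measurements can be simulated classically in time $d^{O(m)}$.

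The difficulty is that learning $v$ takes $\mathrm{poly}(d)$ measurements, and these would ordinarily destroy the $m$ copies.

**An Energy Barrier.** Let $H$ be the average of $L$ over all $t$-tuples of the $m$ tensor factors. Call a factor a *defect* if it is orthogonal to $v$. When the fraction $\theta$ of defects is small, a tuple contains exactly one defect with probability of order $\theta$, and isolation charges for this. We know nothing about tuples with several defects, but they have probability $O(\theta^2)$ and $L$ is bounded. So all states with a certain small constant fraction of defects have high energy, however entangled they are. A low-energy state therefore has amplitude $e^{-\Omega(m)}$ in the middle of this barrier.

**Measuring Without Crossing the Barrier.** We sandwich each observable between smooth cutoffs of $H$, so that one measurement raises the energy by only $1/\mathrm{poly}(d)$. The cutoffs rise slowly enough to keep the energy low, and each one acts as the identity on the current state. The outcomes are then exactly unbiased estimates of the current one-factor marginal. The state may change a great deal, but it stays behind the barrier, where that marginal is close to $vv^*$.

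**From Moments to Losses.** For mixtures, the loss is the inverse of a regularized moment matrix. We show that a distant mean has small loss. At the first order where some direction in the span of the means has small loss, that span is isolated. This argument uses moment bounds only along actual vectors, which is why it needs no SoS proof of them.

### 1.4 Related and Prior Work

**Certificates.** Certifiable moment bounds were introduced in [HL18, KSS18]. See [DHPT24] for subgaussian distributions and [Sto26] for log-concave ones. For arbitrary fourth moments, Hopkins and Tiegel [HT26] give certificates that lose a factor $d^{1/8}$.

**Rank-One Problems.** Quasi-polynomial algorithms for Best Separable State are known for restricted measurements, such as one-way LOCC measurements [BCY11]. For general measurements see [BKS17] and the recent papers [AHR26, GWX26]. These works do not assume uniqueness. Harrow and Montanaro [HM13] prove quasi-polynomial hardness under the Exponential Time Hypothesis. Algebraic methods find rank-one elements of generic subspaces in polynomial time [JLV23].

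**Borrowed Ideas.** The closest antecedent of our algorithm is quantum state restoration [FGH+10], which performs tomography on a single copy of a state given the projector onto that state. We have no such projector, since the low-energy space of $H$ may be huge and mostly unrelated to $v$. Replacing a witness by the maximally mixed state is a standard device [MW05]. Confinement by extensive energy barriers appears in work on eigenstate localization and slow mixing [YL24, RPBK24].

## 2 Preliminaries

**Notation.** A *state* is a positive semidefinite operator of trace one. For a state $\rho$ on $\mathcal S_m$, its marginal on the first $j$ factors is $\rho^{(j)}$. The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$. We write $\lesssim$ for inequality up to a constant factor. Algorithms are described in exact arithmetic, and $d^{O(m)}$ bits of precision suffice to implement them.

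For $M\succ0$ we often use the identity
$$M^{-1}[z]=\max_{p\ne0}\frac{|\langle p,z\rangle|^2}{M[p]}.\tag{1}$$

### 2.1 Lifts and Defects

For an operator $A$ on $\mathcal S_j$, its *lift* $A^\uparrow$ is the compression of $A\otimes I$ to $\mathcal S_m$. Thus $\operatorname{tr}(A^\uparrow\rho)=\operatorname{tr}(A\rho^{(j)})$. Lifting preserves the identity and the semidefinite order.

Fix a subspace $\mathcal U\subseteq\mathbb F^d$. The *defect operator* $\mathcal N=\sum_{i=1}^m(P_{\mathcal U^\perp})_i$ counts the factors that lie in $\mathcal U^\perp$. Put $\Theta=\mathcal N/m$. A lift from $\mathcal S_j$ changes $\mathcal N$ by at most $j$.

On $\mathcal S_t$, let $P_0,P_1,P_{\ge2}$ be the projections onto tensors with zero, one, and at least two defects.

**Fact 2.1.** $P_1^\uparrow\succeq t\Theta-t^2\Theta^2$ and $P_{\ge2}^\uparrow\preceq t^2\Theta^2/2$.

*Proof.* On the eigenspace $\Theta=\theta$, the two lifts are the scalars $\Pr[\xi=1]$ and $\Pr[\xi\ge2]$. Here $\xi$ is the number of defects among $t$ factors drawn without replacement. We have $\mathbb E\xi=t\theta$ and $\mathbb E\,\xi(\xi-1)\le t^2\theta^2$. Now use $\mathbf 1[\xi=1]\ge\xi-\xi(\xi-1)$ and $\mathbf 1[\xi\ge2]\le\xi(\xi-1)/2$. ∎

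### 2.2 The Quantum de Finetti Theorem

This subsection is needed only for Theorem 4.3 and the results on mixtures.

**Fact 2.2 ([CKMR07]).** Consider a state on $\mathrm{Sym}^\ell(\mathbb C^k)\otimes\mathcal B$, where $\mathcal B$ is any finite-dimensional Hilbert space. Its marginal on $\mathcal B$ and $a\le\ell$ of the symmetric factors is within $4ak/\ell$, in trace norm, of a mixture of states of the form $(uu^*)^{\otimes a}\otimes\sigma$.

**Lemma 2.3.** Let $\mathcal U\subseteq\mathbb C^d$ have dimension at most $k$, and let $a<m$. Let $A$ be a self-adjoint operator supported on $\mathcal U^{\otimes a}\otimes\mathbb C^d$ with $\|A\|\le1$. Suppose that $A[u^{\otimes a}\otimes y]\ge0$ for all $u\in\mathcal U$ and $y\in\mathbb C^d$. Then every state $\rho$ on $\mathcal S_m$ satisfies $\operatorname{tr}(A\rho^{(a+1)})\ge-8ak/m$.

*Proof.* We may assume $a\ge1$ and $\rho=\psi\psi^*$. Set aside factor $a+1$. Write $\psi=\sum_S\psi_S$, where $S$ records which of the other $m-1$ factors lie in $\mathcal U$. The trace equals $\sum_{S\supseteq[a]}(A\otimes I)[\psi_S]$.

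Each $\psi_S$ is symmetric in the factors of $S$, so by Fact 2.2 its term is at least $-4ak\|\psi_S\|^2/|S|$. The norm $\|\psi_S\|$ depends only on $|S|$, and a fraction $\ell/(m-1)$ of the sets of size $\ell$ contain factor $1$. The sum is therefore at least $-4ak/(m-1)$. ∎

## 3 Meta Theorem: Tomography Behind an Energy Barrier

**Theorem 3.1.** Let $L$ be a loss of order $t\ge1$. Let $0<\gamma\le1$, $0<\delta\le\gamma^2/800$ and $0<\eta\le\delta/t^2$. Let $m\ge Ct^2\gamma^{-3}\log(d/\eta)$ for a large universal constant $C$, and put $H=L^\uparrow$.

There is a randomized procedure that runs in time $d^{O(m)}$ and outputs a self-adjoint $d\times d$ matrix $\widehat\rho$ with the following guarantee. Suppose that a subspace $\mathcal U$, unknown to the procedure, contains a unit vector $v$ with $L[v^{\otimes t}]\le\delta$ and satisfies
$$H\succeq\tfrac\gamma3\,t\Theta-t^2\Theta^2-\delta I.\tag{2}$$
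Then, with probability at least $d^{-m}/4$, there is a state $\bar\rho$ on $\mathcal S_m$ such that
$$\|\widehat\rho-\bar\rho^{(1)}\|_F\le\eta,\qquad\operatorname{tr}(H\bar\rho)\le4\delta,\qquad\operatorname{tr}(\Theta\bar\rho)\le\frac{36\delta}{\gamma t}.\tag{3}$$

### 3.1 The Procedure

Set
$$T=\lceil16d^4/\eta^2\rceil,\qquad\Delta=\frac{2\delta}{T+1},\qquad\lambda_r=2\delta+r\Delta.$$
Let $\chi(x)$ equal $1$ for $x\le0$, $\cos^2(\pi x/2)$ for $x\in[0,1]$, and $0$ for $x\ge1$. For $0\le r\le T$ define
$$G_r=\chi\big((H-\lambda_r)/\Delta\big).$$
This operator is the identity on energies at most $\lambda_r$ and vanishes on energies at least $\lambda_{r+1}$.

Fix a Frobenius-orthonormal basis $F_1,\dots,F_D$ of the self-adjoint $d\times d$ matrices. Note that $D\le d^2$.

1. Start from $\rho_1=G_0^2/\operatorname{tr}G_0^2$. If $G_0=0$, output zero.
2. For $r=1,\dots,T$, draw $a_r\in[D]$ uniformly and put
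$$O_r=G_rF_{a_r}^\uparrow G_r,\qquad K_\pm=\big(\tfrac12I\pm\tfrac14O_r\big)^{1/2}.$$
Draw a sign $b_r=\pm1$ with probability $\operatorname{tr}(K_\pm^2\rho_r)$. Let $\rho_{r+1}$ be $K_{b_r}\rho_rK_{b_r}$, normalized to have trace one.
3. Output $\widehat\rho=\frac{2D}T\sum_rb_rF_{a_r}$.

### 3.2 Low-Energy States Do Not Cross the Barrier

Put $\theta=\gamma/(12t)$, $h=\gamma^2/100$ and $j_0=\lfloor3\theta m/2\rfloor$. We use four projections:
$$\Pi=\mathbf 1[H\le4\delta],\quad J=\mathbf 1[\theta\le\Theta\le2\theta],\quad B=\mathbf 1[|\mathcal N-j_0|\le t],\quad P=\mathbf 1[\mathcal N\le j_0].$$
They describe the low-energy space, the barrier, the middle of the barrier, and the side of the barrier that contains $v^{\otimes m}$. Let $\ell=\lfloor\theta m/(4t)\rfloor$ and $\tau=e^{-h\ell/2}$.

**Claim 3.2.** $\|B\Pi\|\le\tau$.

*Proof.* For $x\in[\gamma/12,\gamma/6]$ we have $\gamma x/3-x^2-\delta\ge\gamma^2/72-\delta\ge h$. So (2) gives $JHJ\succeq hJ$, and hence $\|J(I-H)J\|\le1-h$.

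The operator $I-H$ changes $\mathcal N$ by at most $t$. Since $\theta m\ge8t$, we have $t\ell+t+1\le\theta m/2$. Thus $\ell$ steps starting in the range of $B$ never leave the range of $J$, which means that
$$B(I-H)^\ell=B\,(J(I-H)J)^\ell.$$
On the range of $\Pi$ we have $I-H\succeq(1-h/2)I$, because $4\delta\le h/2$. Inverting $(I-H)^\ell$ on that range gives
$$\|B\Pi\|\le\Big(\frac{1-h}{1-h/2}\Big)^\ell\le\tau.\qquad∎$$

**Claim 3.3.** The commutators $[G_r,P]$, $[O_r,P]$ and $[K_\pm,P]$ all have norm $O(\tau/\Delta)$.

*Proof.* If an operator $A$ changes $\mathcal N$ by at most $t$, then $[A,P]=[A,P]B$. By Claim 3.2,
$$\|[A,P]\Pi\|\le2\tau\qquad\text{for }A=H\text{ and for }A=F_a^\uparrow.\tag{4}$$
We have
$$[e^{isH},P]=i\int_0^se^{i(s-x)H}[H,P]e^{ixH}\,dx.$$
Since $\Pi$ commutes with $H$, it follows that $\|[e^{isH},P]\Pi\|\le2|s|\tau$.

Write $\chi'(x)=\int e^{isx}\nu(s)\,ds$. The function $\nu$ is bounded and is $O(s^{-2})$, so it is integrable. Moreover,
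$$\chi(x)=1+\int\frac{e^{isx}-1}{is}\,\nu(s)\,ds.$$
Substituting $x=(H-\lambda_r)/\Delta$ gives $\|[G_r,P]\Pi\|\lesssim\tau/\Delta$. Taking adjoints gives the same bound for $\Pi[G_r,P]$. The remaining block $(I-\Pi)[G_r,P](I-\Pi)$ is zero, because $G_r=\Pi G_r\Pi$. This proves the bound for $G_r$.

The bound for $O_r$ follows from the product rule and (4). For $K_\pm$, expand the square root as a power series in $O_r/2$ and use $\|[O_r^j,P]\|\le j\|[O_r,P]\|$. ∎

### 3.3 Proof of Theorem 3.1

Since $H[v^{\otimes m}]\le\delta$, Markov's inequality gives $\|G_0v^{\otimes m}\|^2\ge1/2$. Let $\psi_1=G_0v^{\otimes m}/\|G_0v^{\otimes m}\|$. We first analyze an *ideal run* that starts from $\psi_1\psi_1^*$. All of its states are pure, say $\rho_r=\psi_r\psi_r^*$. Put $\bar\rho=\frac1T\sum_{r\le T}\rho_r$.

**The energy stays low.** The vector $\psi_1$ is supported on energies at most $\lambda_1$. The operator $O_r$ is supported on energies at most $\lambda_{r+1}$, so $K_\pm$ preserves that subspace. By induction, $\psi_r$ is supported on energies at most $\lambda_r$. In particular $G_r\psi_r=\psi_r$ and $\operatorname{tr}(H\bar\rho)\le4\delta$.

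**The estimates are unbiased.** Given the past and $a_r$, the mean of $b_r$ is
$$\tfrac12O_r[\psi_r]=\tfrac12\operatorname{tr}(F_{a_r}\rho_r^{(1)}).$$
So the matrices $2Db_rF_{a_r}-\rho_r^{(1)}$ are martingale differences. Therefore
$$\mathbb E\|\widehat\rho-\bar\rho^{(1)}\|_F^2\le4D^2/T\le\eta^2/4,$$
and $\|\widehat\rho-\bar\rho^{(1)}\|_F\le\eta$ with probability at least $3/4$.

**The state stays behind the barrier.** Let $p_r=\mathbb E\|(I-P)\psi_r\|^2$. Since $Pv^{\otimes m}=v^{\otimes m}$, Claim 3.3 gives $p_1\lesssim\tau/\Delta$. Using the same claim and $K_+^2+K_-^2=I$,
$$p_{r+1}=\mathbb E\sum_\pm\|(I-P)K_\pm\psi_r\|^2\le p_r+O(\tau/\Delta).$$
Hence $p_r\lesssim T^2\tau/\delta$ for all $r\le T$. We have $\tau=\exp(-\Omega(\gamma^3m/t^2))$, so our choice of $m$ makes $p_r\le\eta/4$. With probability at least $3/4$, then, $\operatorname{tr}((I-P)\bar\rho)\le\eta$.

For $0\le x\le\gamma/6$ we have $\gamma x/6\le\gamma x/3-x^2$. Apply this with $x=t\Theta$ on the range of $P$, and use $x^2\le t^2$ on its complement. Together with (2), this gives
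$$\tfrac\gamma6\,t\Theta\preceq H+\delta I+t^2(I-P).$$
Taking the trace against $\bar\rho$ yields $\frac\gamma6t\operatorname{tr}(\Theta\bar\rho)\le6\delta$. So the ideal run satisfies (3) with probability at least $1/2$.

**From the ideal run to the actual run.** Call a record $(a_r,b_r)_{r\le T}$ *good* if its output $\widehat\rho$ satisfies (3) for some state $\bar\rho$. The probability of any fixed record is a positive linear function of the initial state. Moreover,
$$\frac{G_0^2}{\operatorname{tr}G_0^2}\succeq d^{-m}\,(G_0v^{\otimes m})(G_0v^{\otimes m})^*\succeq\tfrac12d^{-m}\,\psi_1\psi_1^*.$$
So the actual run produces a good record with probability at least $d^{-m}/4$. ∎

## 4 Isolation and Energy Barriers

### 4.1 Isolated Directions: Proof of Theorem 1.3

Fix a $(\gamma,\delta)$-isolated solution $v$ and let $\mathcal U=\mathrm{span}(v)$. For $z\in\mathcal S_t$, the tensor $P_1z=z-P_0z-P_{\ge2}z$ is a multiple of some $w_{v,y}$. Hence
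$$\gamma\|P_1z\|^2\le L[P_1z]\le3L[z]+3\delta\|z\|^2+3\|P_{\ge2}z\|^2.$$
Lifting this inequality and applying Fact 2.1 gives (2).

Run the procedure of Theorem 3.1 with $\eta=\delta/t^2$, and let $u$ be a top eigenvector of $\widehat\rho$. If (3) holds, then
$$\bar\rho^{(1)}[v]\ge1-18\delta/\gamma,\qquad\bar\rho^{(1)}[u]\ge\bar\rho^{(1)}[v]-2\eta\ge1-19\delta/\gamma.$$
The sum $\bar\rho^{(1)}[v]+\bar\rho^{(1)}[u]$ is at most $\|uu^*+vv^*\|=1+|\langle u,v\rangle|$. So $|\langle u,v\rangle|\ge1-37\delta/\gamma$. Thus, with probability at least $p=d^{-m}/4$, we have $\mathrm{dist}(u,v)\le\varrho:=9\sqrt{\delta/\gamma}$.

The procedure does not depend on $v$. Take a maximal set of isolated solutions at pairwise distance greater than $2\varrho$. The events that $u$ is within $\varrho$ of its members are disjoint, so the set has at most $1/p$ members. After $p^{-2}$ independent runs, all of them have been approximated, except with probability $p^{-1}e^{-1/p}\le0.01$. Every isolated solution is then within $3\varrho$ of an output. ∎

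### 4.2 The Running Time Is Optimal

**Proposition 4.1.** For $d=7^n$ there is a real loss of order $2$ that has at least $7^{\lfloor n^2/4\rfloor}$ solutions which are $(\frac12,0)$-isolated and at pairwise distance greater than $1$.

*Proof.* Index the coordinates by $\mathbb Z_7^n$. A matrix $g=\left(\begin{smallmatrix}a&b\\c&e\end{smallmatrix}\right)\in GL_2(\mathbb Z_7)$ acts on $\mathbb R^d\otimes\mathbb R^d$ by the substitution $(x,x')\mapsto(ax+bx',cx+ex')$. Let $Q$ be the average of these maps. It is an orthogonal projection, and its range lies in $\mathcal S_2$ because the group contains the swap. Put $L=I-Q$.

For a linear subspace $A\subseteq\mathbb Z_7^n$, let $v=\mathbf 1_A/\sqrt{|A|}$. Then $L[v^{\otimes2}]=0$. If $y\perp v$ is a unit vector and $bc\ne0$, then
$$\langle v\otimes y,\,g(v\otimes y)\rangle=\frac1{|A|}\sum_{x,x'\in A}y(x')\,y(cx+ex')=\langle v,y\rangle^2=0.$$
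Since $\Pr[bc=0]\le1/4$, we get $Q[w_{v,y}]=2Q[v\otimes y]\le1/2$.

There are at least $7^{\lfloor n^2/4\rfloor}$ subspaces, and distinct subspaces give vectors with inner product at most $7^{-1/2}$. ∎

### 4.3 Isolated Subspaces

**Definition 4.2.** A subspace $\mathcal U\subseteq\mathbb C^d$ is *$\gamma$-isolated* for $L$ if $L[\omega+w_{u,y}]\ge\gamma$ for all unit $u\in\mathcal U$, all unit $y\perp\mathcal U$, and all $\omega\in\mathrm{Sym}^t(\mathcal U)$.

**Theorem 4.3.** Let $L$ be a loss of order $t\ge1$, and let $k\le d$. Suppose that some $\gamma$-isolated subspace $\mathcal U$ of dimension at most $k$ contains a unit vector $v$ with $L[v^{\otimes t}]\le\gamma^2/800$. Then in time $d^{O_{t,\gamma}(k+\log d)}$ one can find, with probability at least $0.99$, a unit vector $u\in\mathbb C^d$ with $L[u^{\otimes t}]\le1/2$.

*Proof.* Let $\delta=\gamma^2/800$ and $\eta=\delta/(t^2\sqrt k)$. Take $m\ge8t^3k/\delta$ large enough for Theorem 3.1.

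We first verify (2). Define $L'[z]=\min_{\omega\in\mathrm{Sym}^t(\mathcal U)}L[z+\omega]$. This is a quadratic form with $0\preceq L'\preceq L$ and $L'P_0=0$. Therefore
$$P_1L'P_1\preceq2L+2P_{\ge2}.\tag{5}$$
Let $R=P_{\mathcal U}^{\otimes(t-1)}\otimes P_{\mathcal U^\perp}$ and $A=R\,\mathrm{Sym}\,(L'-\gamma I)\,\mathrm{Sym}\,R$. By isolation, $A$ satisfies the hypothesis of Lemma 2.3 with $a=t-1$.

For symmetric $z$ we have $P_1z=t\,\mathrm{Sym}\,Rz$, so $(L'-\gamma I)[P_1z]=t^2A[z]$. The lemma now gives
$$(P_1L'P_1)^\uparrow\succeq\gamma P_1^\uparrow-\delta I.$$
Combining this with (5) and Fact 2.1 proves (2).

Run the procedure of Theorem 3.1, and let $\widehat{\mathcal U}$ be spanned by the top $k$ eigenvectors of $\widehat\rho$. Suppose that (3) holds. Comparing $\widehat{\mathcal U}$ with a $k$-dimensional subspace that contains $\mathcal U$ shows that
$$\operatorname{tr}\big((I-P_{\widehat{\mathcal U}})\bar\rho^{(1)}\big)\le\frac{36\delta}{\gamma t}+2\sqrt k\,\eta\le\frac{0.05}t.$$
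With $\widehat P=P_{\widehat{\mathcal U}}^{\otimes t}$, it follows that
$$\operatorname{tr}(\widehat P\bar\rho^{(t)})\ge0.95,\qquad\operatorname{tr}(\widehat PL\widehat P\,\bar\rho^{(t)})\le2\cdot4\delta+2\cdot0.05\le0.11.$$

Suppose that every unit $u\in\widehat{\mathcal U}$ had $L[u^{\otimes t}]\ge1/4$. Lemma 2.3, applied to $\widehat P(L-\frac14I)\widehat P\otimes I$, would then give $0.11\ge0.95/4-\delta$, which is false. So some unit $u\in\widehat{\mathcal U}$ has loss below $1/4$. Searching a net of size $(Ct)^{2k}$ finds a vector with loss at most $1/2$. It remains to repeat the whole procedure $O(d^m)$ times. ∎

## 5 Algorithmic Implications

### 5.1 Tensor Decomposition

Call a real symmetric $4$-tensor *positive* if it is positive semidefinite as an operator on $\mathcal S_2$. Every moment tensor $\mathbb E X^{\otimes4}$ is positive. The injective norm $\|\mathbf N\|_{\rm inj}$ is the maximum of $\mathbf N(u_1,u_2,u_3,u_4)$ over unit vectors. For a moment tensor it equals $\max_{\|u\|=1}\mathbb E\langle X,u\rangle^4$.

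**Theorem 5.1.** There is a constant $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$. The input is a positive tensor $\mathbf T$.

(a) In time $d^{O(\log(d/\epsilon))}$ one can list, up to distance $O(\sqrt\epsilon)$, all unit vectors $v$ such that $\mathbf T-v^{\otimes4}$ is positive and $\mathbf T(v,v,y,y)\le\epsilon$ for all unit $y\perp v$.

(b) Suppose that $\mathbf T=v^{\otimes4}+\mathbf N$, where $v$ is a unit vector, $\mathbf N$ is positive and $\|\mathbf N\|_{\rm inj}\le\epsilon$. Then in time $d^{O(\log d)}$ one can find $\widehat v$ with $\mathrm{dist}(\widehat v,v)=O(\epsilon)$.

Both algorithms succeed with probability at least $0.99$.

For example, let $\mathbf T=\sum_ia_i^{\otimes4}$ for any number of arbitrary unit vectors. Part (a) finds every component $a_i$ with $\|\sum_{j\ne i}\langle a_i,a_j\rangle^2a_ja_j^\top\|\le\epsilon$.

*Proof.* (a) Let $L=(I+\mathbf T/(2\epsilon))^{-1}$. Since $\mathbf T[p]\ge\langle p,v^{\otimes2}\rangle^2$ for all $p$, identity (1) gives $L[v^{\otimes2}]\le2\epsilon$. Also $\mathbf T[w_{v,y}]=2\mathbf T(v,v,y,y)\le2\epsilon$, so (1) with $p=w_{v,y}$ gives $L[w_{v,y}]\ge1/2$. Apply Theorem 1.3.

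(b) Run (a) with parameter $\epsilon_0$, and let $u$ maximize $\mathbf T(u,u,u,u)$ over the list. Then $\langle u,v\rangle^4\ge1-O(\epsilon_0)$. Output the normalization of
$$\mathbf T(u,u,u,\cdot)=\langle u,v\rangle^3v+\mathbf N(u,u,u,\cdot).$$
The last term has norm at most $\epsilon$. ∎

### 5.2 Best Separable State with a Unique Witness

**Theorem 5.2.** Let $0\preceq M\preceq I$ act on $\mathbb C^d\otimes\mathbb C^d$, and let $0<\delta\le10^{-5}$. Suppose that a unit product vector $a\otimes b$ has $M[a\otimes b]\ge1-\delta$, and that every unit product vector orthogonal to it has value at most $1/3$. Then in time $d^{O(\log(d/\delta))}$ one can find, with probability at least $0.99$, a unit product vector of value $1-O(\delta)$.

In particular, $\mathsf{QMA}(2)$ protocols whose witness is unique in this sense, with soundness $1/3$ and a small enough constant completeness error, can be decided in randomized exponential time.

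*Proof.* Put $L_0=I-M$, $v=a\otimes b$ and $\mathcal T=(a^\perp\otimes b)\oplus(a\otimes b^\perp)$. Each $z\in\mathcal T$ is a sum of two orthogonal product vectors that are orthogonal to $v$. Hence $M[z]\le\frac23\|z\|^2$, and so $L_0[z]\ge\frac13\|z\|^2$.

Take two copies $A_1B_1$ and $A_2B_2$ of $\mathbb C^d\otimes\mathbb C^d$. Let $L_0$ act on $A_1B_2$, and let $L$ be its compression to the subspace that is symmetric in the two copies. This is a loss of order $2$ in dimension $d^2$, and $L[v^{\otimes2}]\le\delta$.

For $y\perp v$, let $z=P_{\mathcal T}y$ and $\omega=v\otimes y+y\otimes v$. Regrouping the factors as $(A_1B_2)(A_2B_1)$ gives
$$\omega=z\otimes v+v\otimes z+\xi\qquad\text{with }\xi\in\mathcal T\otimes\mathcal T.$$
Therefore
$$L[\omega]=L_0[z]+(L_0\otimes I)[v\otimes z+\xi]\ge\tfrac13\|z\|^2+\tfrac16\|\xi\|^2-\delta\|z\|^2\ge\tfrac18\|\omega\|^2.$$
So $v$ is $(\frac18,\delta)$-isolated. Apply Theorem 1.3, replace each listed vector by a nearest unit product vector, and output the one of largest value. One of the candidates is within $O(\sqrt\delta)$ of $v$, so its value is $1-O(\delta)$. ∎

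### 5.3 Learning Mixture Models

Let $X$ be drawn from a mixture $\sum_{i=1}^kw_i\mathcal D_i$ on $\mathbb R^d$ with weights $w_i\ge\alpha$. The component $\mathcal D_i$ has mean $\mu_i$ and covariance $\Sigma_i$. Write $X=Z+Y$, where $Z$ is the mean of the component that generated $X$.

**Theorem 5.3.** Consider either of the following settings.

(a) *Symmetric subexponential components.* Fix an integer $s\ge2$. Each $\mathcal D_i$ is centrally symmetric about $\mu_i$. Under each $\mathcal D_i$ we have $\|\langle Y,u\rangle\|_{L_q}\le q$ for all unit $u$ and all $1\le q\le C_s\log(d/\alpha)$. Put
$$t=2s-1,\qquad R_0=\alpha^{-1/(2s)}\log(d/\alpha).$$

(b) *Bounded fourth moments.* Under each $\mathcal D_i$ we have $\mathbb E\langle Y,u\rangle^4\le1$ for all unit $u$. The covariances are equal or, more generally, every symmetric matrix $A$ and all $i,j$ satisfy
$$\langle A,\Sigma_i-\Sigma_j\rangle^2\le\frac1\alpha\Big(\|A\|_F^2+\sum_lw_l\operatorname{Var}_{\mathcal D_l}(Y^\top AY)\Big).\tag{6}$$
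Put $t=2$ and $R_0=\alpha^{-1/4}$.

Suppose that $\mathbb E\|X\|^{4t}\le\Lambda$ for a known $\Lambda$. There is an algorithm that draws $n=\mathrm{poly}_t(d,\Lambda,1/\alpha)$ samples, runs in time $\mathrm{poly}(n)\,d^{O_t(k+\log d)}\,2^{\mathrm{poly}_t(1/\alpha)}$, and outputs at most $k$ points. With probability at least $0.9$, every $\mu_i$ is within $O_t(R_0)$ of an output point.

In (a) the components may otherwise be unrelated to one another. In (b) the error does not depend on the dimension.

Throughout the proof, constants may depend on $t$. The plan is to build a subspace $\mathcal V$ of dimension $\mathrm{poly}(1/\alpha)$ that passes within $O(R_0)$ of every mean, and then to search $\mathcal V$ exhaustively.

**Setup.** By Chebyshev's inequality, we may assume that the empirical weights, and the empirical moment tensors of each component up to order $2t$, are accurate to any prescribed inverse polynomial.

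Initialize $\mathcal V$ as the span of the top $k$ eigenvectors of the empirical second-moment matrix. Until the final step of the proof, $X,Y,Z,\mu_i$ denote projections onto the current $\mathcal V^\perp$. All hypotheses survive projection. Since $\mathbb EZZ^\top$ has rank at most $k$ and $\Sigma_i\preceq4I$, we have
$$\mathbb EXX^\top\preceq5I,\qquad\|\mu_i\|^2\le5/\alpha.\tag{7}$$
If $\dim\mathcal V^\perp\le k$ at any point, we add all of $\mathcal V^\perp$ to $\mathcal V$.

Let $K=C\log(d/\alpha)$ in case (a) and $K=C$ in case (b), where $C$ is a large constant. For $0\le j\le t$ define
$$M_j=\mathbb E\,(I+XX^\top/K^2)^{\otimes j}\succeq I.$$
This operator commutes with $\mathrm{Sym}$, so $M_j[\mathrm{Sym}\,z]\le M_j[z]$. Its inverse on $\mathcal S_j$ is a loss.

Let $\mathcal U$ be the complex span of the means. Call a pair $(j,\gamma)$ *good* if $\mathcal U$ is $2\gamma$-isolated for $M_j^{-1}$ and contains a unit vector $v$ with $M_j^{-1}[v^{\otimes j}]\le\gamma^2/800$.

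**Lemma 5.4.** There is a list of at most $t$ pairs $(j,\gamma)$, depending only on $t$, with the following property. If some mean has norm $R\ge C'R_0$, where $C'$ is a large constant, then some pair in the list is good.

*Proof in case (a).* Let $\mu=Rv$ be that mean, and let $\mathcal D$ be its component.

*A distant mean has small loss.* Let $g(z)$ be the multiple of $\int_0^z(1-x^2)^{s-1}dx$ with $g(-1)=1$. It is an odd polynomial of degree $t$, say $g(z)=\sum_lg_lz^l$. Its derivative vanishes to order $s-1$ at $-1$, so
$$g(x-1)=1+\sum_{i=s}^tc_ix^i.$$
Homogenizing this identity in the commutative algebra of symmetric tensors gives
$$\sum_{l\text{ odd}}g_l\,\mathrm{Sym}\big((X-\mu)^{\otimes l}\otimes\mu^{\otimes(t-l)}\big)=\mu^{\otimes t}+\sum_{i=s}^tc_i\,\mathrm{Sym}\big(X^{\otimes i}\otimes\mu^{\otimes(t-i)}\big).$$
By central symmetry, the left side has mean zero under $\mathcal D$. So every $p\in\mathcal S_t$ satisfies
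$$\langle p,v^{\otimes t}\rangle=-\sum_{i=s}^tc_iR^{-i}\,\mathbb E_{\mathcal D}\langle p,X^{\otimes i}\otimes v^{\otimes(t-i)}\rangle.$$
We also have
$$(XX^\top)^{\otimes i}\otimes(vv^\top)^{\otimes(t-i)}\preceq K^{2i}(I+XX^\top/K^2)^{\otimes t}.$$
Since $\mathcal D$ has weight at least $\alpha$ and $R\ge K$, Cauchy–Schwarz and (1) give
$$M_t^{-1}[v^{\otimes t}]\lesssim\alpha^{-1}(K/R)^{2s}.\tag{8}$$

*Multiplying by a direction orthogonal to the means is cheap.* Let $1\le j\le t$, let $p\in\mathcal S_{j-1}$, and let $y\perp\mathcal U$ be a unit vector. Put
$$W=(I+XX^\top/K^2)^{\otimes(j-1)}[p],\qquad\xi=|\langle X,y\rangle|=|\langle Y,y\rangle|.$$
We have $\|p\|^2\le W\le\|p\|^2(1+\|X\|^2)^t$. By (7) and the moment bounds, $\|W\|_{L_2}\lesssim(d/\alpha)^t\,\mathbb EW$. Hölder's inequality with $q=\lceil\log(d/\alpha)\rceil+2$ gives
$$\mathbb E[W\xi^2]\le(\mathbb EW)^{1-2/q}\,\|W\|_{L_2}^{2/q}\,\|\xi\|_{L_{2q}}^2\lesssim q^2\,\mathbb EW.$$
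By the choice of $K$, it follows that
$$M_j[p\otimes y]\le2M_{j-1}[p].\tag{9}$$

*The first order with small loss is isolated.* Define constants $\delta_0=1$, $\gamma_j=\delta_{j-1}/(4j)$ and $\delta_j=\gamma_j^2/800$. The list consists of the pairs $(j,\gamma_j)$ for $1\le j\le t$.

If $C'$ is large, the left side of (8) is at most $\delta_t$. So there is a least $j\ge1$ for which some unit vector $u\in\mathcal U$ has $M_j^{-1}[u^{\otimes j}]\le\delta_j$.

Now fix any unit $u\in\mathcal U$ and any unit $y\perp\mathcal U$. By the minimality of $j$ and (1), there is $p\in\mathcal S_{j-1}$ with
$$\langle p,u^{\otimes(j-1)}\rangle=1,\qquad M_{j-1}[p]\le1/\delta_{j-1}.$$
For $j=1$ we take $p=1$. The tensor $\mathrm{Sym}(p\otimes y)$ is orthogonal to $\mathrm{Sym}^j(\mathcal U)$, and its inner product with $w_{u,y}$ is $1/\sqrt j$. Using it in (1), together with (9), gives
$$M_j^{-1}[\omega+w_{u,y}]\ge\frac{\delta_{j-1}}{2j}=2\gamma_j\qquad\text{for all }\omega\in\mathrm{Sym}^j(\mathcal U).$$
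So $(j,\gamma_j)$ is good. ∎

*Proof in case (b).* We show that $(2,\frac16)$ is good. For unit vectors $u\in\mathcal U$ and $y\perp\mathcal U$, (7) gives
$$\mathbb E|\langle X,u\rangle|^2|\langle X,y\rangle|^2\le2\,\mathbb E|\langle Z,u\rangle|^2+2\le12.$$
For large $K$ this implies $M_2[w_{u,y}]\le2M_2[u\otimes y]\le3$. Taking $p=w_{u,y}$ in (1) shows that $\mathcal U$ is $\frac13$-isolated.

Let $\mu_i=Rv$ be the distant mean. Let $A$ be a real symmetric matrix, and put $\sigma^2=\mathbb E(X^\top AX)^2$. Then
$$\mu_i^\top A\mu_i=(\mathbb E_{\mathcal D_i}-\mathbb E)[X^\top AX]+\langle A,\mathbb EZZ^\top\rangle+\sum_lw_l\langle A,\Sigma_l-\Sigma_i\rangle.$$
We bound the three terms in absolute value.

- The first is at most $\sigma/\sqrt\alpha$, by Cauchy–Schwarz.
- The second is at most $5\sqrt k\,\|A\|_F\le5\|A\|_F/\sqrt\alpha$, by (7).
- For the third, note that within each component $Y^\top AY$ differs from $X^\top AX-2Z^\top AY$ by a constant. Also $\mathbb E(Z^\top AY)^2\le\mathbb E\|AZ\|^2\le5\|A\|_F^2$. So (6) bounds this term by $O((\sigma+\|A\|_F)/\sqrt\alpha)$.

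Since $M_2[A]\ge\|A\|_F^2+\sigma^2/K^4$, identity (1) gives $M_2^{-1}[v^{\otimes2}]\lesssim K^4/(\alpha R^4)$. This is small enough when $C'$ is large. ∎

*Proof of Theorem 5.3.* From the sample we compute operators $\widehat M_j$ with $M_j\preceq\widehat M_j\preceq1.1M_j$. One estimate serves all rounds, because projecting $X$ compresses $M_j$.

**Growing the subspace.** In each round, run Theorem 4.3 on $\widehat M_j^{-1}$ for every pair in the list of Lemma 5.4. We repeat each call enough times to make its failure probability a small inverse polynomial in $1/\alpha$. A good pair satisfies the hypotheses of that theorem. So if no call returns a vector of loss at most $1/2$, all projected means have norm $O(R_0)$, and we stop.

Otherwise we have a unit vector $u$ with $\widehat M_j^{-1}[u^{\otimes j}]\le1/2$. By (1),
$$\mathbb E\big(1+|\langle X,u\rangle|^2/K^2\big)^j\ge1.8.$$
Minkowski's inequality then gives $\|\langle X,u\rangle\|_{L_{2t}}\ge K/\sqrt{2t}$. The same bound holds for the normalized real part or the normalized imaginary part of $u$. Let $u'$ be the one with the larger empirical moment of order $2t$.

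Since $\|\langle Y,u'\rangle\|_{L_{2t}}\le2t$ and $K$ is large, we have $\mathbb E\langle Z,u'\rangle^{2t}\ge1$. Adding $u'$ to $\mathcal V$ therefore lowers $\mathbb E\|Z\|^{2t}$ by at least $1$. By (7) there are at most $(5/\alpha)^t$ such rounds.

**Searching the subspace.** We return to the unprojected samples $x_1,\dots,x_n$ and means $\mu_i$. Each mean is now within $O(R_0)$ of $\mathcal V$, and $D=\dim\mathcal V$ is at most $\mathrm{poly}(1/\alpha)$.

Call $z\in\mathcal V$ *plausible* if there is a probability vector $\pi$ with entries at most $2/(\alpha n)$ such that
$$\sum_l\pi_l\langle x_l-z,u\rangle^{2t}\le C''$$
for all $u$ in a fixed $\frac12$-net of the unit sphere of $\mathcal V$. This can be tested by a linear program. It implies the same bound on the whole sphere, up to a constant factor.

We test all points in $1$-nets of the balls of radius $O(\sqrt D)$ around the points $P_{\mathcal V}x_l$. For each $i$, some tested point is within $1$ of $P_{\mathcal V}\mu_i$. If $C''$ is large, the uniform distribution on the samples from $\mathcal D_i$ shows that this point is plausible.

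Conversely, let $z$ be plausible. Some component $i$, with $n_i\ge\alpha n/2$ samples, receives $\pi$-mass at least $n_i/n$. Restrict $\pi$ to these samples and multiply it by $\alpha n/(2n_i)$. The resulting measure has mass at least $\alpha/2$. It is dominated both by $\pi$ and by the uniform distribution on these samples. By Hölder's inequality, the projection of its barycenter onto $\mathcal V$ is within $O(\alpha^{-1/(2t)})$ of both $z$ and $P_{\mathcal V}\mu_i$.

So every plausible point is within some $\varrho=O(R_0)$ of a projected mean. Output a maximal set of plausible tested points at pairwise distance greater than $2\varrho$. It has at most $k$ elements, and every $\mu_i$ is within $O(R_0)$ of one of them. ∎

## 6 Conclusions and Open Problems

Local conditioning alone is enough to find the zeros of a bounded nonnegative form in quasi-polynomial time. For several estimation problems, this removes the need for moment certificates. Two directions remain open.

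**Outliers and Asymmetric Components.** Adversarial outliers can destroy isolation. Without central symmetry or condition (6), we do not know how to show that a distant mean has small loss. Can either restriction be removed? In particular, can robust mean estimation with an $\epsilon$-fraction of outliers achieve error $o(\sqrt\epsilon)$ for all subexponential distributions in quasi-polynomial time?

**Faster Algorithms.** Proposition 4.1 concerns listing all isolated solutions. It leaves open whether a single one can be found in polynomial time. It would also be useful to reduce the dependence on $k$ and $1/\alpha$ in Theorem 5.3 to quasi-polynomial.

## References

[AHR26] P. Anderson, S. B. Hopkins, A. Rajaraman. A simple algorithm for best separable state. arXiv:2608.10147.

[AM05] D. Achlioptas, F. McSherry. On spectral learning of mixtures of distributions. COLT 2005.

[BBH+12] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, Y. Zhou. Hypercontractivity, sum-of-squares proofs, and their applications. STOC 2012.

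[BCY11] F. Brandão, M. Christandl, J. Yard. A quasipolynomial-time algorithm for the quantum separability problem. STOC 2011.

[BKS15] B. Barak, J. Kelner, D. Steurer. Dictionary learning and tensor decomposition via the sum-of-squares method. STOC 2015.

[BKS17] B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC 2017.

[CKMR07] M. Christandl, R. König, G. Mitchison, R. Renner. One-and-a-half quantum de Finetti theorems. Comm. Math. Phys. 273, 2007.

[DHPT24] I. Diakonikolas, S. B. Hopkins, A. Pensia, S. Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv preprint, October 2024.

[FGH+10] E. Farhi, D. Gosset, A. Hassidim, A. Lutomirski, D. Nagaj, P. Shor. Quantum state restoration and single-copy tomography for ground states of Hamiltonians. Phys. Rev. Lett. 105, 2010.

[GWX26] F. Granha Jeronimo, P. Wu, H. Xu. An argmax principle for sum-of-squares relaxations on the sphere. arXiv:2608.02594.

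[HL18] S. B. Hopkins, J. Li. Mixture models, robustness, and sum of squares proofs. STOC 2018.

[HL19] S. B. Hopkins, J. Li. How hard is robust mean estimation? COLT 2019.

[HM13] A. Harrow, A. Montanaro. Testing product states, quantum Merlin–Arthur games and tensor optimization. J. ACM 60, 2013.

[HT26] S. B. Hopkins, S. Tiegel. Algorithms with polynomially-improved approximation factors for the $2\to q$ norm, and applications. arXiv:2605.25303.

[JLV23] N. Johnston, B. Lovitz, A. Vijayaraghavan. Computing linear sections of varieties: quantum entanglement, tensor decompositions and beyond. FOCS 2023.

[KSS18] P. Kothari, J. Steinhardt, D. Steurer. Robust moment estimation and improved clustering via sum of squares. STOC 2018.

[MSS16] T. Ma, J. Shi, D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. FOCS 2016.

[MW05] C. Marriott, J. Watrous. Quantum Arthur–Merlin games. Comput. Complexity 14, 2005.

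[RPBK24] T. Rakovszky, B. Placke, N. Breuckmann, V. Khemani. Bottlenecks in quantum channels and finite temperature phases of matter. arXiv preprint, 2024.

[Sto26] A. Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

[YL24] C. Yin, R. Nandkishore, A. Lucas. Eigenstate localization in a many-body quantum system. Phys. Rev. Lett. 133, 2024.
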